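\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp Anti-Concentration Inequalities for\\
Heterogeneous Maxima via Star-Convex Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cattaneo, Masini and Underwood found the largest probability with which the
maximum of $d$ identically distributed random variables can fall in a given
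interval when their copula has a convex diagonal section. They asked for an
extension to unequal marginal laws, and we give one. Calling a copula
star-convex if it lies below its chords to the point $(1,\ldots,1)$, we
determine the exact worst case over this class for arbitrary marginal laws and
arbitrary coordinatewise thresholds. It is given by a fractional knapsack
problem, and reduces to their formula when the marginals and the thresholds
agree. We also prove a dimension-free inequality which characterizes the class,
and a bound for every order statistic. All Gaussian, Student and extreme-value
copulas are shown to be star-convex, as are the standard Archimedean families
and the copulas of overlapping chi-squared and $F$ statistics. As a consequence,
Nazarov's inequality holds for Gaussian marginals with any means and variances
under any star-convex copula, and we identify the optimal constant.
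\end{abstract}

\noindent\textbf{Keywords}: Anti-concentration; copulas; Nazarov's inequality;
hazard rate; order statistics.

\smallskip
\noindent\textbf{MSC}: Primary 60E15; Secondary 62H05, 62G32.

\section{Introduction}

An anti-concentration inequality limits the mass that a random variable can
place in a short interval. For the largest entry of a random vector
$X=(X_1,\ldots,X_d)$, such an inequality is what turns a coupling into a
guarantee on the size of a test. The benchmark is due to \citet{nazarov}: if $X$
is Gaussian and its entries have variances at least $\sigma^2$, then
\begin{equation}\label{eq:nazarov}
  \P(X\le x+\varepsilon\one)-\P(X\le x)
  \le \frac{\varepsilon}{\sigma}\Bigl(\sqrt{2\log d}+2\Bigr)
\end{equation}
for all $x\in\R^d$ and $\varepsilon\ge0$ \citep[see][]{cck17}. The Gaussian
theory is now well developed. \citet{cck15} obtained dimension-free bounds,
\citet{deng} refined the dependence on the variances, and \citet{kozbur} treated
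order statistics. Recently, \citet{ck26} replaced the bracket in
\eqref{eq:nazarov} by the expected positive part of the standardized maximum,
and also handled intersections of projected balls. The hazard rate of a Gaussian
maximum is compared with that of one normal variable, including a version for
rectangles, in the preprint \citetalias{moderate}. All of these inequalities
assume an underlying Gaussian vector.

\citet{cmu} separated the roles of the marginal law and the copula. For entries
with a common distribution function $F$, they showed that the concentration of
the maximum can grow linearly in $d$ if the copula is unrestricted. If instead
the diagonal section of the copula is convex, their Theorem~2 gives the sharp
bound
\begin{equation}\label{eq:cmu}
  \P\Bigl(t<\max_{i\in[d]}X_i\le t+\varepsilon\Bigr)
  \le\bigl(F(t+\varepsilon)-F(t)\bigr)\Bigl\{\frac1{1-F(t)}\land d\Bigr\}.
\end{equation}
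The common marginal law is a real restriction. It excludes unequal means,
variances or critical values, so \eqref{eq:cmu} does not contain
\eqref{eq:nazarov}. The first open problem in \citet{cmu} is to find a
replacement for diagonal convexity that allows unequal marginals, to prove the
analogue of \eqref{eq:cmu}, and to verify the new condition for popular copulas.
They also ask for bounds over rectangles, dimension-free bounds, and bounds for
other order statistics. For unrestricted copulas, \citet{ansari} has since
described all possible laws of a maximum with given marginals, but no analogue
of \eqref{eq:cmu} appears to be known.

We address all of these questions with one condition, star-convexity. Our main
result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, evaluates the largest
possible value of
\begin{equation}\label{eq:target}
  \P(X\le y)-\P(X\le x),\qquad x,y\in\R^d,\quad x\le y,
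\end{equation}
over all star-convex copulas, for any given marginal laws. It contains
\eqref{eq:cmu} as a special case, under a weaker hypothesis.
Theorem~\ref{thm:free} bounds \eqref{eq:target} without reference to $d$, and
shows that the bound holds for all marginals only if the copula is star-convex.
Theorem~\ref{thm:order} covers the $k$th largest entry.

Section~\ref{sec:examples} verifies star-convexity for many families. For
Gaussian copulas the property is implicit in the argument of \citet{nazarov}.
Theorem~\ref{thm:student} establishes it also for every Student copula, with any
correlation matrix and any degrees of freedom, and for norms of arbitrary
projections. We then derive explicit inequalities for several marginal laws.
Section~\ref{sec:application} gives a statistical application,
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion}
concludes.

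\subsection{Notation}

Let $[d]=\{1,\ldots,d\}$ and $\one=(1,\ldots,1)$. Inequalities between vectors
hold coordinatewise. We write $\land$ and $\lor$ for minimum and maximum, and
$t_+=t\lor0$. For $J\subseteq[d]$, the vector $w_J$ is obtained from $w$ by
setting the entries outside $J$ to zero. If $F$ is a cumulative distribution
function (CDF), then $\bar F=1-F$. If it has a density $f$, its hazard rate is
$f/\bar F$. The standard normal CDF and density are $\Phi$ and $\phi$, and
$\|\cdot\|$ is the Euclidean norm.

\subsection{Preliminary results}

Let $X$ have joint CDF $C(F_1(x_1),\ldots,F_d(x_d))$, where $C$ is a copula
\citep{nelsen}. We may take $X_i=F_i^{-1}(1-V_i)$, where $\one-V$ has CDF $C$.
Define the \emph{exceedance function} of $C$ by
\[
  \ell(w)=1-C(\one-w)=\P\bigl(V_i<w_i\text{ for some }i\in[d]\bigr),
  \qquad w\in[0,1]^d.
\]
Given $x\le y$, we write throughout
\begin{equation}\label{eq:ab}
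  a_i=\bar F_i(x_i),\qquad b_i=\bar F_i(y_i),\qquad \delta_i=a_i-b_i,
\end{equation}
so that \eqref{eq:target} equals $\ell(a)-\ell(b)$. The choice $x=t\one$ and
$y=(t+\varepsilon)\one$ gives the left side of \eqref{eq:cmu}. We use two
elementary lemmas.

\begin{lemma}\label{lem:basic}
  For every copula, $\ell$ is non-decreasing and, for $w,w'\in[0,1]^d$:
  (i)~$\max_i w_i\le\ell(w)\le1$;
  (ii)~$\ell(w)-\ell(w')\le\sum_i(w_i-w_i')_+$;
  (iii)~if $w'\le w$ and $w_i'=w_i$ for all $i\notin J$, then
  $\ell(w)-\ell(w')\le\ell(w_J)-\ell(w'_J)$.
\end{lemma}

The second concerns the fractional knapsack problem \citep{dantzig}.

\begin{lemma}\label{lem:knapsack}
  For $0\le\delta\le a\le\one$ and $k>0$,
  \begin{equation}\label{eq:knapsack}
    B_k(a,\delta)\coloneqq
    \max\Bigl\{\sum_{i=1}^d p_i\delta_i:
    p\in[0,1]^d,\ \sum_{i=1}^d p_ia_i\le k\Bigr\}
    =\min_{r\ge0}\Bigl\{kr+\sum_{i=1}^d(\delta_i-ra_i)_+\Bigr\}.
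  \end{equation}
  The minimum is attained in $[0,1]$. If $\sum_ia_i\ge k$, then the maximum is
  attained with $\sum_ip_ia_i=k$.
\end{lemma}

\section{Anti-concentration inequalities for star-convex copulas}
\label{sec:main}

Diagonal convexity gives no useful control once the marginals differ, as the
following example shows.

\begin{example}[Failure of diagonal convexity]\label{ex:failure}
  For each $d\ge2$ there is a copula in dimension $d+1$ with a convex diagonal
  section and the following property. If $X_0\sim\cN(-\mu,1)$ and
  $X_1,\ldots,X_d\sim\cN(0,1)$ have this copula, and $t=\Phi^{-1}(1/4)$, then
  \[
    \lim_{\mu\to\infty}\P\Bigl(t<\max_{0\le i\le d}X_i\le t+\varepsilon\Bigr)
    =\bigl\{d\bigl(\Phi(t+\varepsilon)-\Phi(t)\bigr)\bigr\}
    \land\Phi(t+\varepsilon).
  \]
\end{example}

A condition away from the diagonal is therefore needed. We borrow its name from
optimization \citep{nesterov}.

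\begin{definition}\label{def:star}
  A copula $C$ is \emph{star-convex at $u\in[0,1]^d$} if
  \[
    C\bigl(su+(1-s)\one\bigr)\le sC(u)+1-s\qquad\text{for all }s\in[0,1],
  \]
  or equivalently if $\ell(sw)\ge s\ell(w)$ for $w=\one-u$ and all $s\in[0,1]$.
  It is \emph{star-convex} if this holds at every $u$. We write
  $\cP^\star(F_1,\ldots,F_d)$ for the set of laws with joint CDF
  $C(F_1(x_1),\ldots,F_d(x_d))$ for some star-convex $C$.
\end{definition}

\begin{theorem}\label{thm:main}
  Let $F_1,\ldots,F_d$ be arbitrary CDFs and let $x\le y$. With $a$ and $\delta$
  as in \eqref{eq:ab},
  \begin{equation}\label{eq:main}
    \max_{\P\in\cP^\star(F_1,\ldots,F_d)}
    \bigl\{\P(X\le y)-\P(X\le x)\bigr\}
    =B_1(a,\delta)\land\min_{i\in[d]}F_i(y_i).
  \end{equation}
  The right side remains an upper bound if the copula is assumed to be
  star-convex only at the point $(F_1(x_1),\ldots,F_d(x_d))$.
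\end{theorem}

Without any condition on the copula, the union bound charges every coordinate
its full increment $\delta_i$. Under star-convexity, one ranks the coordinates
by $\delta_i/a_i=\P(X_i\le y_i\mid X_i>x_i)$ and charges them only until their
exceedance probabilities $a_i$ add up to one.

If the pairs $(a_i,b_i)$ are all equal, then
$B_1(a,\delta)=\delta_1(a_1^{-1}\land d)$. This is at most $1-b_1$, so
\eqref{eq:main} becomes the right side of \eqref{eq:cmu}. A convex diagonal
section implies star-convexity at every point of the diagonal, so the last
sentence of Theorem~\ref{thm:main} contains \eqref{eq:cmu}. The hypothesis is
strictly weaker even in this case; see Example~\ref{ex:archimedean}. Minima and
two-sided rectangles are covered by applying the theorem to $-X$ and to
$(X,-X)$, whenever these vectors have star-convex copulas.

\subsection{Overview of proof strategy}

For the upper bound, we move from $a$ to $b$ in two stages. Shrinking $a$ to
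$(1-r)a$ lowers $\ell$ by at most $r$, by star-convexity. The union bound
handles the remaining distance to $b$. Optimizing over $r$ gives the minimum in
\eqref{eq:knapsack}, an expression similar in form to the bound of \citet{lai}
for an expected maximum.

Attainment is the harder part. With a common marginal it suffices to draw a
diagonal section and extend it to a copula in any way. Here the extension must
itself be star-convex on the whole cube, which is not guaranteed by prescribing
its values along a curve. We split the probability space into pieces of mass
$p_ia_i$, where $p$ solves the knapsack problem. The event $\{V_j<t\}$ consists
of an initial part of the $j$th piece, together with a member of one nested
family of events that is shared by all coordinates. The resulting $\ell$ is a
maximum of $d$ explicit functions, each of which satisfies the inequality in
Definition~\ref{def:star}.

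\subsection{Dimension-free bounds and order statistics}

Since $b\ge sa$ for $s=\min_ib_i/a_i$, a star-convex copula satisfies
\begin{equation}\label{eq:hazard}
  \P(X\not\le y)\ge\P(X\not\le x)\,
  \min_{i\in[d]}\frac{\bar F_i(y_i)}{\bar F_i(x_i)}
\end{equation}
whenever every $a_i$ is positive. In infinitesimal form, the hazard rate of the
maximum is at most the largest marginal hazard rate. This connects with
reliability theory, where the hazard rate of a system is written as a weighted
sum of those of its components \citep{navarro}; star-convexity says that the
weights for a parallel system sum to at most one. The next result localizes the
comparison to the values that $X$ actually takes.

\begin{theorem}\label{thm:free}
  A copula $C$ is star-convex if and only if, for all continuous CDFs
  $F_1,\ldots,F_d$ and all $x\le y$ with $\max_iF_i(y_i)<1$, a vector $X$ with
  these marginals and copula $C$ satisfies
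  \begin{equation}\label{eq:free}
    \P(X\le y)-\P(X\le x)
    \le\E\Bigl[\max_{i\in[d]}\bigl\{H_i(X_i\land y_i)-H_i(x_i)\bigr\}_+\Bigr],
    \qquad H_i\coloneqq-\log\bar F_i.
  \end{equation}
  If $C$ is star-convex and each $F_i$ has a non-decreasing hazard rate $h_i$,
  then the right side of \eqref{eq:free} is at most
  $\E[\max_i(y_i-x_i)h_i(X_i)]$.
\end{theorem}

For order statistics, let $N(x)$ be the number of indices $i$ with $X_i>x_i$. If
$x=t\one$ and $y=(t+\varepsilon)\one$, then $N(y)<k\le N(x)$ says that the $k$th
largest entry of $X$ lies in $(t,t+\varepsilon]$.

\begin{theorem}\label{thm:order}
  Let $\P\in\cP^\star(F_1,\ldots,F_d)$, $x\le y$ and $k\in[d]$. Then
  \[
    \P\bigl(N(y)<k\le N(x)\bigr)\le c_kB_k(a,\delta),
  \]
  where $c_1=1$ and $c_k=(1-1/k)^{1-k}<e$ for $k\ge2$. For no $k$ can $c_k$ be
  replaced by a constant smaller than one that is valid for all $d$.
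\end{theorem}

The following consequence is uniform over the thresholds.

\begin{corollary}\label{cor:uniform}
  Let $\P\in\cP^\star(F_1,\ldots,F_d)$, where $F_i$ has density $f_i$, and put
  $f_i^*(\rho)=\sup_{t\in\R}\{f_i(t)-\rho\bar F_i(t)\}_+$. For all $x\in\R^d$,
  $\varepsilon>0$, $\rho\ge0$ and $k\in[d]$,
  \[
    \P\bigl(N(x+\varepsilon\one)<k\le N(x)\bigr)
    \le c_k\,\varepsilon\Bigl\{k\rho+\sum_{i=1}^df_i^*(\rho)\Bigr\}.
  \]
  For $k=1$, the left side is $\P(X\le x+\varepsilon\one)-\P(X\le x)$.
\end{corollary}

\section{Star-convex copulas and explicit bounds}
\label{sec:examples}

\subsection{Examples of star-convex copulas}

Our first criterion says that, on a suitable scale, raising one coordinate
should raise no other coordinate by more. Call $D\subseteq\R^d$ a lower set if
$g'\le g\in D$ implies $g'\in D$.

\begin{lemma}\label{lem:criterion}
  Let $G=(G_1,\ldots,G_d)$ have continuous marginal CDFs. Suppose that, for
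  every $i\in[d]$ and every Borel lower set $D$, the function
  $t\mapsto\P(G-G_i\one\in D\mid G_i=t)$ has a non-decreasing version. Then the
  copula of $G$ is star-convex.
\end{lemma}

For Gaussian vectors, this kind of monotonicity underlies the density formula of
\citet{cck15}, and the partition by the maximizing index used in our proof also
appears in \citet{shen}. The lemma allows any increasing change of scale, and
this lets us go beyond the Gaussian case.

\begin{theorem}\label{thm:student}
  Let $Z\sim\cN(0,I_n)$, and let $S>0$ be independent of $Z$ with
  $S^2\sim\chi^2_\nu$ for some real $\nu>0$. Take either $Y=Z$ or $Y=Z/S$.
  Suppose that each $T_i$ equals either $\langle\theta_i,Y\rangle$ for a unit
  vector $\theta_i$, or $\|P_iY\|$ for a non-zero orthogonal projection $P_i$.
  Then $(T_1,\ldots,T_d)$ has a star-convex copula.
\end{theorem}

Linear forms give every Gaussian and every Student copula, including those with
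singular correlation matrices, and the choice of pairs $\pm\theta_i$ covers
$(X,-X)$ for these copulas. Norms give the copulas of chi-squared statistics,
and of $F$ statistics with a common denominator, with any ranks and any overlap
between the subspaces.

\begin{example}[Negative dependence and closure properties]\label{ex:closure}
  Suppose that $X$ has continuous marginals and that, for each $i$, the law of
  $(X_j)_{j\ne i}$ given $X_i=t$ is stochastically non-increasing in $t$
  \citep{block}. Independent and Dirichlet vectors are examples. Then the copula
  of $X$ is star-convex. Star-convexity is also preserved by mixing copulas,
  taking pointwise limits, deleting or repeating coordinates, and concatenating
  independent vectors.
\end{example}

Next we consider Archimax copulas \citep{charpentier}, which have the form
\begin{equation}\label{eq:archimax}
  C(u)=g\bigl(L(g^{-1}(u_1),\ldots,g^{-1}(u_d))\bigr).
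\end{equation}
Here $g$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$, and $L$ is
non-decreasing and positively homogeneous of degree one, with
$L(z)\ge\max_iz_i$. Archimedean copulas have $L(z)=\sum_iz_i$, and extreme-value
copulas have $g(z)=e^{-z}$.

\begin{lemma}\label{lem:archimax}
  Let $C$ be a copula of the form \eqref{eq:archimax}, where $g$ is continuously
  differentiable on $(0,\infty)$ with $g'<0$. Put $R=(1-g)/|g'|$. If $R(z)/z$ is
  non-decreasing on $(0,\infty)$, then $C$ is star-convex.
\end{lemma}

\begin{example}[Extreme-value and Archimedean copulas]\label{ex:archimedean}
  Every extreme-value copula is star-convex; this includes the Gumbel--Hougaard
  family. So are the Clayton and Frank copulas with $\theta>0$, the Joe copulas
  with $\theta\ge1$, and the Ali--Mikhail--Haq copulas with $0\le\theta<1$. The
  Archimedean copula with $g(z)=1/\log(e+z)$ is star-convex too, although
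  \citet{cmu} observed that its diagonal section is not convex for $d\ge2$.
\end{example}

\subsection{Examples with specific marginal distributions}

In this section $X$ has any star-convex copula, $x\in\R^d$ and $\varepsilon>0$.
We abbreviate
\[
  Q(x,\varepsilon)=\P(X\le x+\varepsilon\one)-\P(X\le x).
\]

\begin{example}[Gaussian marginals]\label{ex:gaussian}
  Let $d\ge2$ and $X_i\sim\cN(\mu_i,\sigma_i^2)$, with
  $\sigma=\min_i\sigma_i>0$. Let $\rho\ge0$ be the solution of
  $\sum_i\bar\Phi(\rho\sigma_i)=1$. Taking the supremum over all star-convex
  copulas, all $x$ and all $\varepsilon$, we have
  \begin{equation}\label{eq:sharp_nazarov}
    \sup\frac{Q(x,\varepsilon)}{\varepsilon}
    =\sum_{i=1}^d\frac{\phi(\rho\sigma_i)}{\sigma_i}
    \le\frac{\sqrt{2\log d}}{\sigma}.
  \end{equation}
  Moreover, for $k\le d/2$ in the second inequality,
  \begin{align}
    Q(x,\varepsilon)
    &\le\frac\varepsilon\sigma\Bigl\{1+
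    \E\Bigl[\max_{i\in[d]}\frac{(X_i-\mu_i)_+}{\sigma_i}\Bigr]\Bigr\},
    \label{eq:gauss_free}\\
    \P\bigl(N(x+\varepsilon\one)<k\le N(x)\bigr)
    &\le\frac{c_kk\varepsilon}{\sigma}\sqrt{2\log(d/k)}.
    \label{eq:gauss_order}
  \end{align}
\end{example}

This settles the question in \citet{cmu} about unequal Gaussian marginals joined
by a non-Gaussian copula. For identical marginals and a star-convex copula, it
also lowers their constant $\sqrt{2\log d}+1$. When $X$ is jointly Gaussian,
\citet{ck26} prove \eqref{eq:gauss_free} without the additive one, and
\citet{kozbur} gives a bound for order statistics that is linear in $k$. The
point of Example~\ref{ex:gaussian} is that joint Gaussianity is not needed.

\begin{example}[Student and chi-squared marginals]\label{ex:bounded}
  If every marginal hazard rate is at most $\kappa$, then
  $Q(x,\varepsilon)\le1-e^{-\kappa\varepsilon}\le\kappa\varepsilon$. One may take
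  $\kappa=1/2$ for chi-squared marginals with possibly different degrees of
  freedom, each at least two. One may take $\kappa=(\nu+1)/(2\sqrt\nu)$ for
  $t_\nu$ marginals. In particular, a multivariate $t_\nu$ vector with any
  correlation matrix satisfies
  \[
    \sup_{x\in\R^d}Q(x,\varepsilon)\le\frac{\nu+1}{2\sqrt\nu}\,\varepsilon
  \]
  in every dimension.
\end{example}

\section{Application to high-dimensional statistical inference}
\label{sec:application}

Consider testing many groups of coefficients simultaneously. The groups may
overlap and may have different sizes, each at least two. Suppose that the vector
$X$ of Wald statistics admits a coupling
\[
  \P\Bigl(\max_{i\in[d]}|X_i-T_i|>\varepsilon\Bigr)\le\beta(\varepsilon),
\]
where $T_i=W_i^{\mathsf T}\Sigma_i^{-1}W_i$, and $W_1,\ldots,W_d$ are jointly
Gaussian centered vectors with non-singular covariance matrices $\Sigma_i$.
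Choose critical values $q\in\R^d$, possibly different for each group, such that
$\P(T\not\le q)=\alpha$.

The chi-squared application in \citet{cmu} requires equal degrees of freedom and
a common critical value, and it assumes diagonal convexity. None of this is
needed here. We may write $\Sigma_i^{-1/2}W_i=A_iZ$ for one standard Gaussian
vector $Z$, where $A_i$ has orthonormal rows. Then $T_i=\|P_iZ\|^2$ for the
projection $P_i=A_i^{\mathsf T}A_i$, so $T$ has a star-convex copula by
Theorem~\ref{thm:student}. Its marginal hazard rates are at most $1/2$. Applying
\eqref{eq:hazard} to the pairs $(q,q+\varepsilon\one)$ and
$(q-\varepsilon\one,q)$ gives
\[
  \alpha e^{-\varepsilon/2}-\beta(\varepsilon)
  \le\P(X\not\le q)
  \le\alpha e^{\varepsilon/2}+\beta(\varepsilon).
\]
The anti-concentration error is thus proportional to the level $\alpha$, and
does not depend on the number of groups, their sizes or their correlations. The
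same argument applies when $T$ is multivariate $t_\nu$, with $1/2$ replaced by
$(\nu+1)/(2\sqrt\nu)$.

\section{Proofs}
\label{sec:proofs}

\subsection{Lemmas~\ref{lem:basic} and~\ref{lem:knapsack}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
  Monotonicity and (i) are immediate. The difference $\ell(w)-\ell(w')$ is at
  most the probability that $V_i<w_i$ for some $i$ while $V_j\ge w_j'$ for all
  $j$. On this event $w_i'\le V_i<w_i$ for some $i$, which gives (ii). In (iii)
  this index must lie in $J$. The event is then contained in the corresponding
  event for $w_J$ and $w'_J$, which has probability $\ell(w_J)-\ell(w_J')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:knapsack}]
  For feasible $p$ and $r\ge0$, we have
  \[
    \sum_ip_i\delta_i=r\sum_ip_ia_i+\sum_ip_i(\delta_i-ra_i)
    \le kr+\sum_i(\delta_i-ra_i)_+.
  \]
  If $\sum_ia_i\le k$, equality holds for $p=\one$ and $r=0$. Otherwise discard
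  the indices with $a_i=0$ and order the others by decreasing $\delta_i/a_i$.
  Let $j$ be the first index with $\sum_{i\le j}a_i\ge k$. Take $p_i=1$ for
  $i<j$ and $p_i=0$ for $i>j$, and choose $p_j$ so that $\sum_ip_ia_i=k$.
  Equality then holds for $r=\delta_j/a_j\in[0,1]$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

We begin by constructing the extremal copula.

\begin{lemma}\label{lem:extremal}
  Let $0<b_i\le a_i\le1$ for $i\in[d]$, and let $p\in[0,1]^d$ satisfy
  $\sum_ip_ia_i=1$. There is a star-convex copula with
  \[
    \ell(a)=1,\qquad
    \ell(b)\le\Bigl(\sum_{i=1}^dp_ib_i\Bigr)\lor\max_{i\in[d]}b_i.
  \]
\end{lemma}

\begin{proof}
  Put $q_i=p_ia_i$ and $\tau_i=b_i/a_i\in(0,1]$. Let $\P(I=i)=q_i$, and let
  $\xi$ be uniform on $(0,1)$ and independent of $I$. For $j\in[d]$, $t\in[0,1]$
  and $\lambda\ge0$, define
  \[
    E_j(t,\lambda)=\{\xi\le\lambda\tau_I\}\cup\{I=j,\ \xi\le t/a_j\}.
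  \]
  This event has probability
  \[
    m_j(t,\lambda)=\sum_{i\ne j}q_i(1\land\lambda\tau_i)
    +q_j\bigl\{1\land(\lambda\tau_j\lor t/a_j)\bigr\}.
  \]
  The function $m_j$ is continuous and non-decreasing in both arguments. It is
  $1$-Lipschitz in $t$ because $q_j/a_j=p_j\le1$. Also $m_j(t,0)\le t$, while
  $m_j(t,\lambda)=1$ for large $\lambda$. Hence
  \[
    \lambda_j(t)=\min\{\lambda\ge0:m_j(t,\lambda)\ge t\}
  \]
  is well defined, and $m_j(t,\lambda_j(t))=t$.

  We need two properties of $\lambda_j$. If $t\le t'$, the Lipschitz bound gives
  $m_j(t,\lambda_j(t'))\ge t'-(t'-t)=t$, so $\lambda_j$ is non-decreasing. Next,
  $1\land sz\ge s(1\land z)$ for $s\in[0,1]$ and $z\ge0$. Therefore
  $m_j(st,s\lambda_j(t))\ge s\,m_j(t,\lambda_j(t))=st$, and so
  \begin{equation}\label{eq:lambda}
    \lambda_j(st)\le s\lambda_j(t),\qquad s,t\in[0,1].
  \end{equation}

  The events $E_j(t)\coloneqq E_j(t,\lambda_j(t))$ increase with $t$ and have
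  probability $t$. Let $V_j$ be the infimum of those $t$ for which $E_j(t)$
  occurs, with $V_j=1$ if there are none. Then
  $\{V_j<t\}\subseteq E_j(t)\subseteq\{V_j\le t\}$ for every $t$. It follows
  that $V_j$ is uniform and that $\{V_j<t\}=E_j(t)$ almost surely. The CDF of
  $\one-V$ is thus a copula, with $\ell(w)=\P(\bigcup_jE_j(w_j))$.

  For each $j$, this union contains the event
  \[
    E_j(w_j)\cup\bigcup_{i\ne j}\{I=i,\ \xi\le w_i/a_i\},
  \]
  and it equals this event when $j$ maximizes $\lambda_j(w_j)$. Consequently,
  \begin{equation}\label{eq:extremal}
    \ell(w)=\max_{j\in[d]}\Bigl[w_j+\sum_{i\ne j}q_i
    \Bigl\{\Bigl(1\land\frac{w_i}{a_i}\Bigr)-\tau_i\lambda_j(w_j)\Bigr\}_+\Bigr].
  \end{equation}
  By \eqref{eq:lambda} and the inequality $1\land sz\ge s(1\land z)$, each square
  bracket at $sw$ is at least $s$ times its value at $w$. The copula is
  therefore star-convex.

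  Since $\{I=j\}\subseteq E_j(a_j)$ for every $j$, we have $\ell(a)=1$. Finally,
  let $j$ maximize $\lambda_j(b_j)$, and call the maximum $\lambda$. As
  $b_i/a_i=\tau_i$,
  \[
    \bigcup_{i=1}^dE_i(b_i)=\{\xi\le(\lambda\lor1)\tau_I\}.
  \]
  If $\lambda\le1$, this event has probability $\sum_iq_i\tau_i=\sum_ip_ib_i$.
  If $\lambda>1$, it equals $E_j(b_j)$ and has probability $b_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Suppose that $C$ is star-convex at $\one-a$, and let $r\in[0,1]$. Since
  $(1-r)a_i-b_i=\delta_i-ra_i$, Lemma~\ref{lem:basic} gives
  \begin{equation}\label{eq:upper}
    \ell(a)-\ell(b)
    =\bigl\{\ell(a)-\ell((1-r)a)\bigr\}+\bigl\{\ell((1-r)a)-\ell(b)\bigr\}
    \le r+\sum_{i=1}^d(\delta_i-ra_i)_+.
  \end{equation}
  Minimizing over $r$ yields $B_1(a,\delta)$. Also
  $\ell(a)-\ell(b)\le1-\max_ib_i=\min_iF_i(y_i)$. This proves the upper bound in
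  both forms.

  It remains to find a star-convex copula for which $\ell(a)-\ell(b)$ is at
  least $B_1(a,\delta)\land(1-\max_ib_i)$. This target is continuous in $(a,b)$,
  by the minimum in \eqref{eq:knapsack} restricted to $r\in[0,1]$. Copulas are
  uniformly Lipschitz and form a compact set under uniform convergence, and the
  star-convex ones form a closed subset. By approximation, we may therefore
  assume that every $b_i$ is positive.

  If $\sum_ia_i\ge1$, take a maximizer $p$ in \eqref{eq:knapsack} with
  $\sum_ip_ia_i=1$. Then $1-\sum_ip_ib_i=\sum_ip_i\delta_i=B_1(a,\delta)$, and
  the copula from Lemma~\ref{lem:extremal} has the required property.

  If $\sum_ia_i<1$, apply Lemma~\ref{lem:extremal} with $p=\one$, and with
  $a'=a/\sum_ia_i$ in place of both $a$ and $b$. Then
  $\ell(a')=1=\sum_ia_i'$, so the events $\{V_i<a_i'\}$ are almost surely
  disjoint. Since $b\le a\le a'$, we obtain
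  $\ell(a)-\ell(b)=\sum_i\delta_i=B_1(a,\delta)$.
\end{proof}

\subsection{Theorem~\ref{thm:free}}

We move the thresholds in stages and keep only those still in motion, as
\citet[Remark~1]{ck26} do in the Gaussian case. Here the motion is on the scale
of the cumulative hazard.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
  Put $\Lambda_i=\log(a_i/b_i)$. By continuity of the marginals,
  $V_i=\bar F_i(X_i)$ almost surely. The right side of \eqref{eq:free} is thus
  $\E[M_+]$, where
  \[
    M=\max_{i\in[d]}\bigl\{\log(a_i/V_i)\land\Lambda_i\bigr\}.
  \]

  Suppose that $C$ is star-convex, and set $w_i(t)=(e^{-t}a_i)\lor b_i$. Take a
  partition $0=t_0<\cdots<t_m=\max_i\Lambda_i$ that contains every $\Lambda_i$.
  Between $t_n$ and $t_{n+1}$, the coordinates in $J=\{i:\Lambda_i>t_n\}$ equal
  $e^{-t}a_i$, and the others are constant. By Lemma~\ref{lem:basic}(iii) and
  star-convexity,
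  \begin{align*}
    \ell(w(t_n))-\ell(w(t_{n+1}))
    &\le\ell(e^{-t_n}a_J)-\ell(e^{-t_{n+1}}a_J)
    \le\bigl(1-e^{-(t_{n+1}-t_n)}\bigr)\,\ell(e^{-t_n}a_J)\\
    &\le(t_{n+1}-t_n)\,\P(M>t_n),
  \end{align*}
  since $\ell(e^{-t_n}a_J)=\P(M>t_n)$. Sum over $n$ and let the mesh tend to
  zero. The Riemann sums of the monotone function $\P(M>t)$ converge to
  $\E[M_+]$, which proves \eqref{eq:free}.

  Conversely, assume \eqref{eq:free}. Take uniform marginals, $a\in(0,1]^d$ and
  $b=e^{-t}a$ with $t>0$. Then $M_+\le t$, and $M_+=0$ unless $V_i<a_i$ for some
  $i$. Hence $\ell(e^{-t}a)\ge(1-t)\ell(a)$. Applying this $n>t$ times with
  $t/n$ in place of $t$ gives $\ell(e^{-t}a)\ge(1-t/n)^n\ell(a)$. Letting
  $n\to\infty$ and using continuity of $\ell$ proves star-convexity.

  For the last claim, the $i$th term in \eqref{eq:free} vanishes if
  $X_i\le x_i$. Otherwise it equals
  $\int_{x_i}^{X_i\land y_i}h_i(t)\diff t\le(y_i-x_i)h_i(X_i)$.
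\end{proof}

\subsection{Theorem~\ref{thm:order} and Corollary~\ref{cor:uniform}}

We use the random sampling method of \citet{clarkson}.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
  Let $J$ contain each index independently with probability $1/k$, independently
  of $X$. On the event $A=\{N(y)<k\le N(x)\}$, some index $i_0$ has
  $x_{i_0}<X_{i_0}\le y_{i_0}$, and at most $k-1$ indices have $X_i>y_i$. Given
  such an $X$, the set $J$ contains $i_0$ and none of those other indices with
  probability at least $1/(kc_k)$. In that case $X_i\le y_i$ for all $i\in J$,
  while $X_i>x_i$ for some $i\in J$. Applying \eqref{eq:upper} to $a_J$ and
  $b_J$, we find for $r\in[0,1]$ that
  \[
    \frac{\P(A)}{kc_k}\le\E\bigl[\ell(a_J)-\ell(b_J)\bigr]
    \le r+\frac1k\sum_{i=1}^d(\delta_i-ra_i)_+.
  \]
  The bound follows from Lemma~\ref{lem:knapsack}.

  For the last claim, take $d=km$ and uniform marginals, with $a_i=1/m$ and
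  $\delta_i=\eta$ for all $i$. Use $k$ independent blocks of size $m$, in each of
  which the events $\{V_i<1/m\}$ are almost surely disjoint. By
  Lemma~\ref{lem:extremal} and Example~\ref{ex:closure}, the copula can be chosen
  star-convex. Then $N(x)=k$ almost surely and $\P(A)=1-(1-m\eta)^k$, whereas
  $B_k(a,\delta)=km\eta$. The ratio tends to one as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
  Integrating $f_i(t)\le f_i^*(\rho)+\rho\bar F_i(t)$ over
  $(x_i,x_i+\varepsilon]$ gives
  $\delta_i\le\varepsilon f_i^*(\rho)+\rho\varepsilon a_i$. Take
  $r=\rho\varepsilon$ in \eqref{eq:knapsack} and apply Theorem~\ref{thm:order}.
\end{proof}

\subsection{Lemma~\ref{lem:criterion} and Theorem~\ref{thm:student}}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
  By continuity of $\ell$, it suffices to consider $w\in(0,1)^d$ and
  $s\in(0,1)$. Choose $z_i<z_i'$ with $\P(G_i>z_i)=w_i$ and $\P(G_i>z_i')=sw_i$.
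  Let $A_i$ be the event that $i$ is the smallest index maximizing $G_j-z_j$.
  Then $A_i=\{G-G_i\one\in D_i\}$ for the lower set
  \[
    D_i=\{g\in\R^d:g_j<z_j-z_i\text{ for }j<i,\ \
    g_j\le z_j-z_i\text{ for }j>i\}.
  \]
  Thus $\P(A_i\mid G_i=t)$ is non-decreasing in $t$, which implies
  $\P(A_i\mid G_i>z_i')\ge\P(A_i\mid G_i>z_i)$. The events $A_i$ are disjoint,
  and the events $A_i\cap\{G_i>z_i\}$ partition $\{G\not\le z\}$. Hence
  \[
    \ell(sw)=\P(G\not\le z')
    \ge\sum_{i=1}^dsw_i\,\P(A_i\mid G_i>z_i')
    \ge s\sum_{i=1}^dw_i\,\P(A_i\mid G_i>z_i)
    =s\ell(w).\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
  Each $T_j$ has a continuous CDF and can be written as
  $T_j=\max_{\theta\in\Theta_j}\langle\theta,Y\rangle$. Here $\Theta_j$ is either
  $\{\theta_j\}$ or the unit sphere of the range of $P_j$. Fix $i$. If $T_i$ is
  a linear form, set $P=\theta_i\theta_i^{\mathsf T}$ and $\omega=\theta_i$.
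  Otherwise set $P=P_i$ and $\omega=PZ/\|PZ\|$. In both cases $\|\omega\|=1$ and
  $PY=T_i\omega$.

  We shall take $G_j$ to be a strictly increasing function of $T_j$, which
  leaves the copula unchanged. We then show that $G_j=\gamma_j(G_i)$ for random
  $1$-Lipschitz functions $\gamma_1,\ldots,\gamma_d$ on $\R$ that are jointly
  independent of $G_i$. This suffices, because each $\gamma_j(t)-t$ is then
  non-increasing. For a lower set $D$, the function
  $t\mapsto\P\{(\gamma_j(t)-t)_{j\in[d]}\in D\}$ is therefore a non-decreasing
  version of the conditional probability in Lemma~\ref{lem:criterion}.

  If $Y=Z$, take $G=T$ and $\zeta=(I_n-P)Z$. The pair $(\omega,\zeta)$ is
  independent of $T_i$, and $Y=T_i\omega+\zeta$. So we may take
  $\gamma_j(t)=\max_{\theta\in\Theta_j}\langle\theta,t\omega+\zeta\rangle$.

  If $Y=Z/S$, take $G_j=\arsinh T_j$, and put
  \[
    W=\bigl(S^2+\|PZ\|^2\bigr)^{1/2}=S\cosh G_i,
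    \qquad \zeta=(I_n-P)Z/W.
  \]
  The variables $S^2$ and $\|PZ\|^2$ are independent gamma variables with the
  same scale, so their ratio is independent of their sum. Thus
  $|T_i|$, $W$, $PZ/\|PZ\|$ and $(I_n-P)Z$ are mutually independent. In the norm
  case $T_i=|T_i|$. In the linear case the third variable determines the sign of
  $T_i$, and $\omega$ is constant. Either way, $(\omega,\zeta)$ is independent of
  $G_i$, and
  \[
    Y=\omega\sinh G_i+\zeta\cosh G_i.
  \]
  For a unit vector $\theta$, let
  $f_\theta(t)=\langle\theta,\omega\rangle\sinh t+\langle\theta,\zeta\rangle\cosh t$.
  Then
  \[
    f_\theta'(t)^2-f_\theta(t)^2
    =\langle\theta,\omega\rangle^2-\langle\theta,\zeta\rangle^2\le1,
  \]
  so the derivative $f_\theta'/(1+f_\theta^2)^{1/2}$ of $\arsinh f_\theta$ is at
  most one in absolute value. The functions
  $\gamma_j=\max_{\theta\in\Theta_j}\arsinh f_\theta$ are therefore
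  $1$-Lipschitz, and $G_j=\gamma_j(G_i)$.
\end{proof}

\subsection{Lemma~\ref{lem:archimax}}

\begin{proof}[Proof of Lemma~\ref{lem:archimax}]
  Let $\bar g=1-g$. By assumption $z\bar g'(z)/\bar g(z)$ is non-increasing.
  Differentiating the logarithm shows that $\bar g(cz)/\bar g(z)$ is
  non-decreasing in $z$ for each $c\in(0,1)$. Take $w\in(0,1)^d$ and $s\in(0,1)$.
  Put $z_i=\bar g^{-1}(w_i)$ and $z=L(z_1,\ldots,z_d)$, so that
  $\ell(w)=\bar g(z)$. Choose $c\in(0,1)$ with $\bar g(cz)=s\bar g(z)$. Since
  $z_i\le z$, we have $\bar g(cz_i)\le s\bar g(z_i)=sw_i$. By monotonicity and
  homogeneity of $L$,
  \[
    \ell(sw)\ge\bar g\bigl(L(cz_1,\ldots,cz_d)\bigr)=\bar g(cz)=s\ell(w).
  \]
  Continuity extends this to the closed cube.
\end{proof}

\subsection{Examples}

\begin{proof}[Details for Example~\ref{ex:failure}]
  We start from the extremal diagonal of \citet{cmu},
  $\Delta(v)=v\land d(v-1/4)_+$. It is non-decreasing and $d$-Lipschitz, with
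  $\Delta(v)\le v$ and $\Delta(1)=1$. Any such function is the CDF of
  $M=\max_{i\in[d]}U_i$ for some uniform variables $U_1,\ldots,U_d$
  \citep[Theorem~1]{fernandez}. The variable $U_0=1-\Delta(M)$ is also uniform.
  The copula of $(U_0,\ldots,U_d)$ has diagonal $(\Delta(v)+v-1)_+$, which equals
  the convex function $(2v-1)_+$ because $\Delta(v)=v$ for $v\ge1/2$. Set
  $X_0=\Phi^{-1}(U_0)-\mu$ and $X_i=\Phi^{-1}(U_i)$ for $i\in[d]$. As
  $\mu\to\infty$, the probability in question tends to
  $\Delta(\Phi(t+\varepsilon))-\Delta(1/4)$, as claimed.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:closure}]
  Apply Lemma~\ref{lem:criterion} with $G=X$: subtracting $t$ from the other
  coordinates preserves their stochastic monotonicity in $t$. The inequality
  $\ell(sw)\ge s\ell(w)$ clearly survives mixtures and limits. Deleting a
  coordinate sets an argument to zero, and repeating one replaces an argument by
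  a maximum of two. For independent vectors $\ell=\ell_1+\ell_2-\ell_1\ell_2$,
  which is non-decreasing in $\ell_1,\ell_2\in[0,1]$. Its value at $sw$ is thus
  at least $s\ell_1+s\ell_2-s^2\ell_1\ell_2\ge s\ell(w)$, with $\ell_1$ and
  $\ell_2$ evaluated at the two blocks of $w$.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:archimedean}]
  In each row of the following table, $R$ is convex with $R(0)=0$, so
  Lemma~\ref{lem:archimax} applies.
  \begin{center}
    \begin{tabular}{lll}
      \toprule
      Family & $g(z)$ & $R(z)$\\
      \midrule
      Extreme-value & $e^{-z}$ & $e^z-1$\\
      Clayton & $(1+z)^{-1/\theta}$ & $\theta\{(1+z)^{1+1/\theta}-1-z\}$\\
      Joe & $1-(1-e^{-z})^{1/\theta}$ & $\theta(e^z-1)$\\
      Ali--Mikhail--Haq & $(1-\theta)/(e^z-\theta)$
        & $(e^z+\theta e^{-z}-1-\theta)/(1-\theta)$\\
      Logarithmic & $1/\log(e+z)$ & $(e+z)\log(e+z)\{\log(e+z)-1\}$\\
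      \bottomrule
    \end{tabular}
  \end{center}
  For the Frank family, $g(z)=-\theta^{-1}\log(1-ce^{-z})$ with
  $c=1-e^{-\theta}\in(0,1)$, and
  \[
    \frac{R(z)}z=\int_0^1\frac{g'(tz)}{g'(z)}\diff t
    =\int_0^1\frac{e^z-c}{e^{tz}-c}\diff t.
  \]
  The logarithmic derivative of the integrand in $z$ is $\{m(z)-m(tz)\}/z$,
  where $m(z)=z/(1-ce^{-z})$. This is non-negative, since $m'$ has the sign of
  $1-c(1+z)e^{-z}>0$.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:gaussian}]
  For any $\rho\ge0$, the function $z\mapsto\phi(z)/\sigma_i-\rho\bar\Phi(z)$ has
  derivative $\phi(z)(\rho-z/\sigma_i)$ and vanishes at $+\infty$. Therefore
  $f_i^*(\rho)=\phi(\rho\sigma_i)/\sigma_i-\rho\bar\Phi(\rho\sigma_i)$. With the
  stated $\rho$, Corollary~\ref{cor:uniform} shows that the supremum in
  \eqref{eq:sharp_nazarov} is at most $\sum_i\phi(\rho\sigma_i)/\sigma_i$. For
  the reverse inequality, take $x_i=\mu_i+\rho\sigma_i^2$. Then $\sum_ia_i=1$
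  and $F_i(y_i)\ge1/2$, so for small $\varepsilon$ the maximum in
  Theorem~\ref{thm:main} equals $\sum_i\delta_i$. Divide by $\varepsilon$ and let
  $\varepsilon\to0$.

  Now let $k\le d/2$, define $z\ge0$ by $\bar\Phi(z)=k/d$, and take
  $\rho=z/\sigma$. As $\sigma_i\ge\sigma$, we have
  $f_i^*(\rho)\le\{\phi(z)-zk/d\}/\sigma$, whence
  \[
    k\rho+\sum_{i=1}^df_i^*(\rho)\le\frac{d\phi(z)}\sigma
    =\frac k\sigma\,\E[Z\mid Z>z],\qquad Z\sim\cN(0,1).
  \]
  Jensen's inequality gives $\exp(t\,\E[Z\mid Z>z])\le(d/k)e^{t^2/2}$ for all
  $t>0$, so $\E[Z\mid Z>z]\le\sqrt{2\log(d/k)}$. This proves
  \eqref{eq:gauss_order}, and the case $k=1$ gives the inequality in
  \eqref{eq:sharp_nazarov}. Finally, the standard normal hazard rate is
  increasing and is at most $1+z_+$ \citep{birnbaum}, so \eqref{eq:gauss_free}
  follows from Theorem~\ref{thm:free}.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:bounded}]
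  The first claim follows from \eqref{eq:hazard}. If a density satisfies
  $f'\ge-\kappa f$ on the interior of its support, which extends to $+\infty$,
  then $\bar F(t)\ge f(t)\int_0^\infty e^{-\kappa s}\diff s=f(t)/\kappa$. For the
  $\chi^2_p$ density with $p\ge2$, we have $f'(t)/f(t)=(p/2-1)/t-1/2\ge-1/2$. For
  the $t_\nu$ density,
  $f'(t)/f(t)=-(\nu+1)t/(\nu+t^2)\ge-(\nu+1)/(2\sqrt\nu)$. The multivariate
  statement then follows from Theorem~\ref{thm:student}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Star-convexity extends the sharp inequality of \citet{cmu} to arbitrary marginal
laws and thresholds, with an exact formula for the worst case. It is equivalent
to a dimension-free hazard bound, and it holds for Gaussian, Student,
extreme-value and standard Archimedean copulas.

Some questions remain. The best constant in Theorem~\ref{thm:order} lies between
$1$ and $c_k<e$, and we have not determined it for $k\ge2$.
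Theorem~\ref{thm:main} is sharp over the whole class, so better constants may
hold within a particular family such as the Student copulas. It would also be
useful to know which other elliptical copulas are star-convex.

\defcitealias{moderate}{arXiv:2612.11551}
\end{document}
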